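\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newcommand{\ubeta}{\overline{\beta}}
\newcommand{\ugamma}{\overline{\gamma}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Capacity Threshold for Unique Equilibria in High Occupancy Toll Lane Networks with Fixed Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the capacity allocation and tolls of a High Occupancy Toll (HOT) lane network determine its traffic. Travelers follow fixed routes, choose a lane on each segment, and either drive alone or join a toll-exempt carpool of size $A$. On one segment the equilibrium is known to be unique. For uniformly distributed preferences and $2\le A\le 5$, we prove that it is unique on every network, for all demands and tolls, if HOT lanes receive at most a fraction $1/(A+1)$ of the capacity. No larger fraction has this property, even on a corridor with Bureau of Public Roads latencies. More generally, for bounded values of time whose logarithm has a log-concave density, and carpool disutilities with nonincreasing densities, the exact threshold is $\mu/(\mu+A(1-\mu))$. Here $\mu$ is the ratio of the mean to the maximum value of time. For larger carpools we prove a smaller sufficient bound. Up to the threshold, we characterize the equilibrium and the regime of every segment.
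\end{abstract}

\section{INTRODUCTION}
A High Occupancy Toll (HOT) lane admits carpools for free and sells access to solo drivers. Such facilities usually consist of many separately priced segments, and their users enter and leave at different points. A traveler can change lanes along the way, but decides only once whether to carpool. This decision couples the segments. If the coupling produces several equilibria, an authority cannot predict the congestion or the revenue that its design will generate.

Pulyassary, Yang, Zhang and Wu \cite{source} analyzed one segment with uniformly distributed values of time and carpool disutilities. Their main theorem shows that the Wardrop equilibrium is unique, and describes it in two regimes, according to whether anyone pays the toll. They left non-uniform preferences and multiple origins and destinations as future work. Our goal is to find out how far their theorem extends when both are allowed and routes are fixed.

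The answer depends on the fraction $\rho$ of capacity given to HOT lanes. Let $A\geq2$ be the carpool size, and let $\mu$ be the mean value of time divided by the maximum one. We impose two shape conditions on preferences, (A3) and (A4) below, which uniform distributions satisfy. For $A\le 3+2\sqrt2\approx5.83$, we show that the equilibrium is unique for all networks, demands, tolls, and admissible latencies and carpool disutilities if and only if
\begin{equation}\label{eq:intro}
\frac{A\rho}{1-\rho+A\rho}\le\mu .
\end{equation}
The left side is the HOT lanes' share of the capacity in persons, when they carry carpools and the other lanes carry solo drivers. For uniform preferences, \eqref{eq:intro} reads $\rho\le1/(A+1)$. This is one lane in three for two-person carpools, and one lane in four for three-person carpools.

Theorem \ref{thm:main} proves uniqueness and gives the toll that separates the two regimes on each segment. It covers larger $A$ with a smaller capacity bound, which we do not claim is sharp. Theorem \ref{thm:sharp} constructs a corridor with several equilibria whenever \eqref{eq:intro} fails. We also give comparative statics in capacity, and apply the results to the calibration of California Interstate 880 in \cite{source}.

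\emph{Related Literature}. Carpool and lane choice on one segment were studied in \cite{yang,konishi} before \cite{source}. The work closest to ours is that of Zhang, Yang and Wu \cite{zyw}. They extend the one-segment theorem to arbitrary positive densities on a rectangle. They also introduce a corridor model with several occupancy levels, prove that an equilibrium exists, and give a sufficient condition for uniqueness that they describe as generic. We use their model with two occupancy levels and free carpools, on an arbitrary family of routes. The description of best responses by latency differences also comes from \cite{source,zyw}. Our contribution is an explicit condition on the design that guarantees uniqueness on all networks at once, together with its converse.

Daganzo \cite{daganzo} studied existence and uniqueness in networks where vehicles of different occupancies trade time against money at different rates. When occupancy is a choice, the usual monotonicity arguments for uniqueness generally fail, as discussed in \cite{yao}. The papers \cite{milchtaich,meunier} give conditions on the network topology for uniqueness with heterogeneous users who all contribute equally to congestion. Threshold descriptions of equilibria with multidimensional types are developed in \cite{su}.

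Counting equilibria by their indices is a classical method \cite{dierker,simsek}. Harks \cite{harks} recently used a negative index to prove multiplicity in atomic splittable games. Our Lemma \ref{lem:index} verifies a local form of the sign condition of Gale and Nikaido \cite{gale}. The new ingredients are the estimates in Lemmas \ref{lem:response} and \ref{lem:capacity}, and the construction in Theorem \ref{thm:sharp}.

\section{Model}
The network is a finite set $E$ of segments. On segment $e$, the authority gives a fraction $\rho_e\in(0,1)$ of the capacity to the HOT lane and the rest to the ordinary lane. It charges solo drivers $\tau_e>0$ to use the HOT lane. Carpools have size $A\ge2$, which need not be an integer.

There are finitely many populations of nonatomic agents. Population $i$ has demand $d_i>0$ and a fixed nonempty route $P_i\subseteq E$. We write $D_e=\sum_{i:e\in P_i}d_i$ and assume $D_e>0$. A segment is \emph{linked} if it belongs to a route with at least two segments. In a \emph{corridor}, the segments are numbered consecutively and all routes are intervals.

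The latencies of the ordinary and HOT lanes are functions $C_{o,e}$ and $C_{h,e}$ of their vehicle flows. We assume:
\begin{enumerate}
\item[(A1)] $C_{o,e}$ and $C_{h,e}$ are strictly increasing and locally Lipschitz on $[0,\infty)$, and $C_{o,e}(0)=C_{h,e}(0)$.
\item[(A2)] If $e$ is linked and $C_{h,e}(x_h)<C_{o,e}(x_o)$, then $x_h/\rho_e<x_o/(1-\rho_e)$.
\end{enumerate}
Thus the HOT lane is faster only when it carries less flow per unit of capacity. Both assumptions hold if
\begin{equation}\label{eq:load}
C_{o,e}(x)=\ell_e\big(x/(1-\rho_e)\big),\qquad C_{h,e}(x)=\ell_e(x/\rho_e)
\end{equation}
for a strictly increasing, locally Lipschitz $\ell_e$. The Bureau of Public Roads (BPR) functions used in \cite{source} have this form.

Each agent has a value of time $\beta\in(0,\ubeta)$ and a carpool disutility $\gamma\ge0$. We choose the unit of time so that $\ubeta=1$, and assume:
\begin{enumerate}
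\item[(A3)] In all populations $\beta$ has the same density $f$. It is positive on $(0,1)$ and zero elsewhere, and $\log f(\beta)$ is a concave function of $\log\beta$ on $(0,1)$.
\item[(A4)] In population $i$, the distribution function $G_i(s|\beta)$ of $\gamma$ given $\beta$ is concave in $s\ge0$, vanishes at $s=0$, and has a uniformly bounded right derivative $g_i(s|\beta)$. It is continuous and nonincreasing in $\beta$.
\end{enumerate}
Assumption (A3) covers the uniform distribution, and the exponential, gamma, Weibull and lognormal distributions truncated from above. Assumption (A4) covers every $\gamma$ that is independent of $\beta$ and has a bounded nonincreasing density on $[0,\infty)$. It also lets the dislike of carpooling vary with the route and grow with the value of time. We write
\[
m(b)=\int_0^b\beta f(\beta)\,d\beta,\qquad \mu=m(1).
\]

An agent chooses whether to carpool for the whole trip, and chooses a lane on each segment of the route. A carpooler counts as $1/A$ of a vehicle and incurs $\beta$ times the travel time, plus $\gamma$. A solo driver counts as one vehicle and incurs $\beta$ times the travel time, plus the tolls of the HOT lanes used.

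\begin{definition}
A measurable strategy profile is a Wardrop equilibrium if almost every agent minimizes their cost at the latencies that the profile induces. The equilibrium is unique if all equilibria induce the same vehicle flow on every lane.
\end{definition}

\section{Equilibrium characterization}
Let $\delta_e$ denote the \emph{gap} on segment $e$, that is, the ordinary latency minus the HOT latency. For $\delta\in\R_+^E$, define
\[
\theta_e=\frac{\tau_e}{\delta_e}\in(0,\infty],\qquad
S_i(\beta)=\sum_{e\in P_i}\min\{\beta\delta_e,\tau_e\},
\]
\[
\pi_e(\beta)=\frac1{D_e}\sum_{i:e\in P_i}d_i\,G_i(S_i(\beta)|\beta).
\]
We will see that $\pi_e(\beta)$ is the share of carpoolers among the users of $e$ with value of time $\beta$. The masses of carpoolers and toll payers on $e$ are then
\begin{equation}\label{eq:shares}
p_e=D_e\int_0^1\pi_e f\,d\beta,\qquad
n_e=D_e\int_{\min\{\theta_e,1\}}^1(1-\pi_e)f\,d\beta.
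\end{equation}
If all carpools take the HOT lane, the flows and the resulting gap are
\[
x_{o,e}=D_e-p_e-n_e,\qquad x_{h,e}=n_e+p_e/A,
\]
\[
\Phi_e(\delta)=C_{o,e}(x_{o,e})-C_{h,e}(x_{h,e}).
\]
The map $\Phi$ is bounded, and it is continuous by dominated convergence. We write $z^+$ for the componentwise positive part of $z$.

\begin{lemma}\label{lem:br}
Given gaps $\delta\ge0$, an agent of population $i$ prefers to carpool if $\gamma<S_i(\beta)$ and to drive alone if $\gamma>S_i(\beta)$. A solo driver prefers the HOT lane of $e$ if $\beta>\theta_e$ and the ordinary lane if $\beta<\theta_e$. The gap vectors of equilibria are exactly the solutions in $\R_+^E$ of
\begin{equation}\label{eq:fixed}
\delta=\Phi(\delta)^+ ,
\end{equation}
and each solution determines all lane flows.
\end{lemma}
\begin{proof}
Subtract $\beta\sum_{e\in P_i}C_{h,e}$ from the agent's costs. The least remaining cost is $\gamma$ for a carpooler and $S_i(\beta)$ for a solo driver. This gives the best responses. The agents with $\gamma=S_i(\beta)$ or $\beta=\theta_e$ form a null set.

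In an equilibrium, $\delta_e<0$ would leave the HOT lane of $e$ empty, and then (A1) would give $\delta_e\geq0$. So $\delta\ge0$. The lane flows are $x_{o,e}+z_e$ and $x_{h,e}-z_e$, where $z_e\in[0,p_e/A]$ counts the carpool vehicles in the ordinary lane. If $\delta_e>0$, then $z_e=0$ and $\delta_e=\Phi_e(\delta)$. If $\delta_e=0$, then $\Phi_e(\delta)\le0$. Hence \eqref{eq:fixed} holds.

Conversely, let $\delta$ solve \eqref{eq:fixed}. Assign best responses, with $z_e=0$ where $\delta_e>0$. Where $\delta_e=0$ we have $n_e=0$. There the induced gap is continuous and strictly increasing in $z_e$, nonpositive at $0$, and nonnegative at $p_e/A$. Exactly one value of $z_e$ makes it zero.
\end{proof}

On one segment, a larger gap draws agents into the HOT lane, so $\Phi$ is nonincreasing. In a network there is a second effect. A larger gap on one segment turns toll payers on another into carpoolers, which removes vehicles from that HOT lane. To compare the two effects, put
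\[
K=\frac{(A-1)^2}{4A},
\]
and define the \emph{margin} of segment $e$ by
\begin{equation}\label{eq:margin}
M_e(\delta)=\theta_e^2f(\theta_e)\big(1-\pi_e(\theta_e)\big)-K\int_{\theta_e}^1\beta\,\pi_e(\beta)f(\beta)\,d\beta
\end{equation}
if $\theta_e<1$, and by $M_e(\delta)=0$ otherwise. The next lemma bounds the interaction between segments by their margins, with no loss in the size of the network.

\begin{lemma}\label{lem:response}
Let $\delta(s)=\delta(0)+sy\in\R_+^E$ for $s\in[0,1]$, and let $k\in[1,A]^E$. Then $p_e$ and $n_e$ are absolutely continuous in $s$. For almost every $s$, their derivatives satisfy
\begin{align}
\sum_e y_e(p_e'+k_en_e')
&=\sum_i d_i\int_0^1\beta g_i\,\varphi_i(\varphi_i-\psi_i)f\,d\beta\notag\\
&\quad+\sum_{e:\theta_e<1}\frac{k_eD_ey_e^2}{\tau_e}\,\theta_e^2f(\theta_e)\big(1-\pi_e(\theta_e)\big)\label{eq:form}\\
&\ge\sum_{e\text{ linked}}\frac{k_eD_ey_e^2}{\tau_e}\,M_e(\delta(s)),\label{eq:lower}
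\end{align}
where $g_i=g_i(S_i(\beta)|\beta)$ and
\[
\varphi_i(\beta)=\sum_{e\in P_i:\,\theta_e>\beta}y_e,\qquad
\psi_i(\beta)=\sum_{e\in P_i:\,\theta_e<\beta}(k_e-1)y_e .
\]
\end{lemma}
\begin{proof}
Fix $\beta$. As a function of $s$, $S_i(\beta)$ is piecewise linear with slope $\beta\varphi_i(\beta)$. So $G_i(S_i(\beta)|\beta)$ is Lipschitz in $s$, uniformly in $\beta$, with derivative $\beta g_i\varphi_i$ almost everywhere. The indicator of $\beta>\theta_e$ jumps at most once, when $\theta_e=\beta$, and the jump has the sign of $y_e$.

Write the increments of the integrands in \eqref{eq:shares} as integrals of their derivatives plus these jumps, and integrate over $\beta$. In the jump term substitute $\beta=\theta_e(s)$, with $\theta_e'=-\theta_e^2y_e/\tau_e$. By Fubini's theorem, $p_e$ and $n_e$ are absolutely continuous, and
\begin{equation}\label{eq:deriv}
\begin{aligned}
p_e'&=\sum_{i:e\in P_i}d_i\int_0^1\beta g_i\varphi_if\,d\beta,\\
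n_e'&=\frac{D_ey_e}{\tau_e}\theta_e^2f(\theta_e)\big(1-\pi_e(\theta_e)\big)-\sum_{i:e\in P_i}d_i\int_{\theta_e}^1\beta g_i\varphi_if\,d\beta .
\end{aligned}
\end{equation}
The second line is read as zero when $\theta_e\ge1$. Multiplying by $y_e$ and $k_ey_e$, respectively, and summing gives \eqref{eq:form}.

If $P_i$ has one segment, then $\varphi_i\psi_i=0$ and the $i$th integral in \eqref{eq:form} is nonnegative. Otherwise all segments of $P_i$ are linked. Let $H=\{e\in P_i:\theta_e<\beta\}$. We have $\sum_{e\in H}\tau_e\le S_i(\beta)$, and $(k_e-1)^2\le4Kk_e$ because $1\le k_e\le A$. By the Cauchy--Schwarz inequality,
\begin{align*}
\varphi_i(\varphi_i-\psi_i)\ge-\frac{\psi_i^2}4
&\ge-\frac14\Big(\sum_{e\in H}\tau_e\Big)\sum_{e\in H}\frac{(k_e-1)^2y_e^2}{\tau_e}\\
&\ge-KS_i(\beta)\sum_{e\in H}\frac{k_ey_e^2}{\tau_e}.
\end{align*}
Concavity gives $S_i(\beta)\,g_i\le G_i(S_i(\beta)|\beta)$. Therefore the first sum in \eqref{eq:form} is at least
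\[
-K\sum_{e\text{ linked},\ \theta_e<1}\frac{k_eD_ey_e^2}{\tau_e}\int_{\theta_e}^1\beta\pi_ef\,d\beta ,
\]
which proves \eqref{eq:lower}.
\end{proof}

Margins can be negative away from equilibrium, so we use Lemma \ref{lem:response} only locally. We rely on the following facts about the Brouwer degree \cite[Section 2.1]{fp}. Let $\Psi:\R^E\to\R^E$ be continuous and bounded.
\begin{itemize}
\item[-] $\Psi$ has a fixed point. If all fixed points are isolated, they are finitely many, and their indices (the local degrees of $\mathrm{id}-\Psi$) sum to $1$.
\item[-] A fixed point $\delta^*$ is isolated with index $1$ if it has a neighborhood in which $\delta=(1-s)\delta^*+s\Psi(\delta)$, $s\in[0,1]$, implies $\delta=\delta^*$.
\item[-] A fixed point $\delta^*$ is isolated with index $-1$ if $\Psi$ is $C^1$ near it and $\det(I-\nabla\Psi(\delta^*))<0$, where $\nabla$ denotes the Jacobian.
\end{itemize}
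We take $\Psi(\delta)=\Phi(\delta^+)^+$, whose fixed points are the solutions of \eqref{eq:fixed}.

\begin{lemma}\label{lem:index}
Suppose that $M_e(\delta^*)\ge0$ for every linked $e$ and every solution $\delta^*$ of \eqref{eq:fixed}. Then \eqref{eq:fixed} has exactly one solution $\delta^*$. Moreover, if $\delta=\delta^*+y\ge0$ is sufficiently close to $\delta^*$ and
\begin{equation}\label{eq:sign}
y_e\big(\Phi_e(\delta)-\Phi_e(\delta^*)\big)\ge y_e^2\quad\text{for all }e,
\end{equation}
then $y=0$.
\end{lemma}
\begin{proof}
We first prove the last assertion for an arbitrary solution $\delta^*$. For linked $e$ we have $\liminf_{\delta\to\delta^*}M_e(\delta)\ge0$. If $\theta_e<1$ at $\delta^*$, this follows from continuity. Otherwise it follows from $M_e(\delta)\ge-K\int_{\min\{\theta_e,1\}}^1f\,d\beta$.

Let $L$ be a Lipschitz constant of all latencies on $[0,\max_eD_e]$, and let $\Delta$ denote increments from $\delta^*$ to $\delta$. Let $a_{o,e},a_{h,e}\in(0,L]$ be the secant slopes of $C_{o,e},C_{h,e}$ over the increments of $x_{o,e},x_{h,e}$. If an increment is zero, take the slope to be $L$. Set
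\begin{equation}\label{eq:slopes}
\lambda_e=a_{o,e}+\frac{a_{h,e}}A\le2L,\qquad k_e=\frac{a_{o,e}+a_{h,e}}{\lambda_e}\in[1,A].
\end{equation}
Then $\Delta\Phi_e=-\lambda_e(\Delta p_e+k_e\Delta n_e)$, so \eqref{eq:sign} implies
\[
\sum_ey_e(\Delta p_e+k_e\Delta n_e)\le-\frac{\|y\|^2}{2L}.
\]
Now integrate \eqref{eq:lower} along the line from $\delta^*$ to $\delta$. If $\delta$ is close enough to $\delta^*$, the left side above is at least $-\|y\|^2/(4L)$, uniformly in $k\in[1,A]^E$. Hence $y=0$.

Next suppose $\delta=(1-s)\delta^*+s\Psi(\delta)$ with $s\in[0,1]$. Then $\delta\ge0$ and $y=s(\Phi(\delta)^+-\Phi(\delta^*)^+)$. The positive part is nondecreasing and $1$-Lipschitz, so $y_e=s_e\Delta\Phi_e$ for some $s_e\in[0,1]$. This implies \eqref{eq:sign}. Thus every fixed point is isolated with index $1$, and there is exactly one.
\end{proof}

It remains to control the margins at equilibrium. Define
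\begin{equation}\label{eq:rho}
\widehat K=\max\{1,K\},\qquad \rho^*=\frac{\mu}{\mu+A(\widehat K-\mu)} .
\end{equation}
For $A\le3+2\sqrt2$ we have $\widehat K=1$, and $\rho\le\rho^*$ is condition \eqref{eq:intro}.

\begin{lemma}\label{lem:capacity}
If $e$ is linked and $\rho_e\le\rho^*$, then $M_e(\delta)\ge0$ at every solution $\delta$ of \eqref{eq:fixed}.
\end{lemma}
\begin{proof}
We may assume $t:=\theta_e<1$, so that $\Phi_e(\delta)=\delta_e>0$. Let $h=(p_e+n_e)/D_e$. Since $x_{h,e}\ge hD_e/A$ and $x_{o,e}=(1-h)D_e$, (A2) gives
\[
h<\frac{A\rho_e}{1-\rho_e+A\rho_e}\le\frac{\mu}{\widehat K}.
\]
For each route through $e$, $S_i(\beta)$ is positive and nondecreasing, and $S_i(\beta)/\beta$ is nonincreasing. By (A4), $G_i(s|\beta)/s$ is nonincreasing in both arguments. Hence $\pi_e(\beta)/\beta$ is nonincreasing. Put
\[
v=\frac{\widehat K\pi_e(t)}t,\qquad R=\int_t^1(1-\beta)f\,d\beta,\qquad q(\beta)=\beta^2f(\beta).
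\]
Then
\[
\mu\ge\widehat Kh=\widehat K\Big(\int_0^t\pi_ef\,d\beta+\int_t^1f\,d\beta\Big)\ge v\,m(t)+\int_t^1f\,d\beta .
\]
This rearranges to $v+R/m(t)\le1$. In particular $0\le v\le1$, and so
\begin{equation}\label{eq:v}
v\big(1+R/m(t)\big)\le1 .
\end{equation}

We claim that
\begin{equation}\label{eq:q}
\int_t^1q\,d\beta\le q(t)\big(1-t+R/m(t)\big).
\end{equation}
By (A3), $\log q$ is concave in $\log\beta$. Let $r$ be a supergradient at $\log t$, so that $q(\beta)\le q(t)(\beta/t)^r$ on $(0,1)$. If $r\le0$, then $q\le q(t)$ on $[t,1)$ and \eqref{eq:q} follows. If $r>0$, then
\[
m(t)=\int_0^t\frac{q(\beta)}\beta\,d\beta\le\frac{q(t)}r .
\]
Also $q$ is locally Lipschitz on $(0,1)$, and $q'(\beta)\le rq(\beta)/\beta\le rf(\beta)$ for almost every $\beta\in(t,1)$. Thus $q(\beta)\le q(t)+r\int_t^\beta f$. Integrating gives $\int_t^1q\le q(t)(1-t)+rR$, and $r\le q(t)/m(t)$ yields \eqref{eq:q}.

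Finally, $\pi_e(t)\le tv$, and $K\pi_e(\beta)\le v\beta$ for $\beta\ge t$. By \eqref{eq:q} and \eqref{eq:v},
\[
M_e(\delta)\ge q(t)(1-tv)-v\int_t^1q\,d\beta\ge q(t)\Big(1-v\big(1+R/m(t)\big)\Big)\ge0.\qedhere
\]
\end{proof}

We can now state the main result. Call a toll on $e$ \emph{prohibitive} if it exceeds $C_{o,e}(D_e)-C_{h,e}(0)$. Paying such a toll is strictly dominated, so all prohibitive tolls on $e$ give the same equilibria.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let $\rho_e\le\rho^*$ on every linked segment. For every toll vector, the Wardrop equilibrium exists and is unique. Its gap vector $\delta^*$ is the only solution of \eqref{eq:fixed}, and its masses of carpoolers and toll payers are given by \eqref{eq:shares}.

Fix a segment $e$ and the tolls on all other segments. Let $\delta^\circ$ be the equilibrium gap vector for a prohibitive toll on $e$, and let
\[
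\tau_e^\dagger=\esssup\ \min\Big\{\beta\delta^\circ_e,\ \gamma-\sum_{j\in P_i\setminus\{e\}}\min\{\beta\delta_j^\circ,\tau_j\}\Big\},
\]
where the essential supremum is over the agents $(i,\beta,\gamma)$ with $e\in P_i$.

\smallskip
\noindent\underline{Regime A}: If $\tau_e\ge\tau_e^\dagger$, then $\delta^*=\delta^\circ$ and $n_e=0$.

\smallskip
\noindent\underline{Regime B}: If $\tau_e<\tau_e^\dagger$, then $\delta_e^*>0$. On segment $e$, the toll payers, the carpoolers and the solo drivers in the ordinary lane all have positive mass.
\end{theorem}
\begin{proof}
The first paragraph follows from Lemmas \ref{lem:br}, \ref{lem:index} and \ref{lem:capacity}.

At the gaps $\delta^\circ$, let $S^-$ denote the sum over $j$ in the definition of $\tau_e^\dagger$. Normalize costs as in Lemma \ref{lem:br}. The best action that pays on $e$ costs $\tau_e+S^-$, and the best action that does not costs $\min\{\gamma,\beta\delta_e^\circ+S^-\}$. So the agents who strictly prefer to pay on $e$ form a null set exactly when $\tau_e\ge\tau_e^\dagger$. In that case the equilibrium for a prohibitive toll is an equilibrium for $\tau_e$. Uniqueness gives regime A.

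Conversely, an equilibrium with $n_e=0$ remains one when $\tau_e$ is raised to a prohibitive level. Its gap vector is therefore $\delta^\circ$, and so $\tau_e\ge\tau_e^\dagger$. Hence $\tau_e<\tau_e^\dagger$ implies $n_e>0$ and $\delta_e^*>0$. By (A4), $\pi_e$ is then positive on $(0,1)$ and tends to $0$ as $\beta\to0$. The other two masses are thus positive as well.
\end{proof}

A single segment is not linked, so Theorem \ref{thm:main} places no restriction on its capacity. If its preferences are uniform on $[0,\ubeta]\times[0,\ugamma]$, then $\tau^\dagger=\min\{\ubeta\delta^\circ,\ugamma\}$ in the original units. The integrals \eqref{eq:shares} become the areas computed in \cite[Theorem 1]{source}, and we recover the two regimes found there.

Next we show that the capacity bound cannot be raised when $A\le3+2\sqrt2$.

\begin{theorem}\label{thm:sharp}
Let $A\ge2$, let $f$ satisfy (A3), and let
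\[
\frac{\mu}{\mu+A(1-\mu)}<\rho<1.
\]
There is a corridor whose equilibrium is not unique, in which all segments have the same toll, and $\gamma$ is independent of $\beta$ and uniform on the same interval $[0,\ugamma]$ in all populations. Its latencies have the form \eqref{eq:load}, and either of the following can be arranged.
\begin{enumerate}
\item[(a)] $\rho_e\le\rho$ and $\ell_e=T_e\ell$ for all $e$, with constants $T_e>0$. Here $\ell$ is any prescribed positive $C^1$ function on $[0,\infty)$ with $\ell'>0$ on $(0,\infty)$, such as a BPR function.
\item[(b)] $\rho_e=\rho$ for all $e$, and each $\ell_e$ is $C^1$ and strictly increasing.
\end{enumerate}
\end{theorem}

The proof builds an equilibrium of index $-1$. Heavy traffic on long routes resists every change of the gaps except one that alternates in sign. A shorter route then reinforces that change.

\begin{proof}
Take $\ugamma=1$. The function $\omega(b)=\int_0^b(1-\beta/b)f\,d\beta$ is continuous and strictly increasing on $(0,1]$. The hypothesis says that
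\[
\omega(1)=1-\mu>\omega_\rho:=\frac{1-\rho}{1-\rho+A\rho}.
\]

\emph{Step 1: segments and gaps.} Choose $t\in(0,1)$ and an integer $j\ge1$ such that $b_0=tj/(j+1)$ satisfies $\omega(b_0)>\omega_\rho$. Put
\[
\eta=\tfrac13\big(\omega(t)-\omega(b_0)\big)>0,\qquad B=\int_t^1\beta f\,d\beta>0.
\]
Choose a multiple $N\ge2j$ of $j$ so large that $\omega(tN/(N+1))>\omega(t)-\eta$ and $N\eta B>\mu$. Let $N'=N+N/j$, so $N+2\le N'\le2N$.

The segments are $1,\dots,6N+1$, each with toll $\tau=(1-2\varepsilon)/(2N)$. We take $\varepsilon>0$ so small that $\varepsilon<\tau$, $(2N+1)\tau>1$, $\omega(b_0/(1-2\varepsilon))<\omega(b_0)+\eta$, and
\begin{equation}\label{eq:eps}
\mu-N\eta B+4NAf(t)\varepsilon/\tau<0 .
\end{equation}
Set $\delta_1^*=\varepsilon$ and $\delta_e^*=\tau/t$ for $e\ge2$. Then $\theta_1>1$, and $\theta_e=t$ for $e\ge2$. We will choose latencies that make $\delta^*$ an equilibrium.

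\emph{Step 2: long routes.} A \emph{long route} is any interval $P$ of even length between $2N+2$ and $2N'$, inclusive. Put $b_P=1/\sum_{e\in P}\delta_e$. At $\delta^*$,
\[
\frac1t<\frac{(2N+1)\tau}t\le\sum_{e\in P}\delta^*_e\le\frac{2N'\tau}t\le\frac1{b_0},
\]
so $b_0\le b_P<t$. For $\delta$ near $\delta^*$, the carpool share on $P$ at value of time $\beta$ is therefore $\min\{\beta/b_P,1\}$. Nobody on $P$ pays a toll, and a fraction $1-\omega(b_P)$ carpools. The derivative of this fraction with respect to $\delta_e$ is $m(b_P)$ for each $e\in P$.

We give the long routes positive weights $w_P$. Let $\omega_e$ be the weighted average of $\omega(b_P)$, at $\delta^*$, over the long routes through $e$. For any weights, $\omega_e>\omega_\rho$. We choose them so that, for $2\le e\le2N+1$,
\begin{equation}\label{eq:alt}
\omega_e>\omega(t)-\eta\quad(e\text{ odd}),\qquad \omega_e<\omega(b_0)+\eta\quad(e\text{ even}).
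\end{equation}
Start with unit weights and treat $e=2,\dots,2N+1$ in order. For odd $e$, the route of length $2N+2$ starting at $e$ has $b_P\ge tN/(N+1)$. For even $e$, the route of length $2N'$ starting at $e$ has $b_P=b_0/(1-2\varepsilon)$. Raising the weight of that route far enough gives \eqref{eq:alt} at $e$, and does not affect earlier segments.

Let $\mathbf 1_P$ be the indicator vector of $P$. At $\delta^*$, define
\[
\Lambda=\sum_Pw_P\,m(b_P)\,\mathbf 1_P\mathbf 1_P^\top .
\]
This matrix is positive semidefinite. Its kernel consists of the vectors that sum to zero on every long route. Since $6N+1\ge4N+5$, each pair $\{e,e+1\}$ is the set difference of two nested intervals of lengths $2N+4$ and $2N+2$. The kernel is therefore spanned by the vector $y$ with $y_e=(-1)^{e+1}$.

\emph{Step 3: the short route.} Add a population of demand $1$ on $P_0=\{1,\dots,2N+1\}$. Let $p^0,n^0$ be its contributions to \eqref{eq:shares}. At $\delta^*$ we have $S_0(1)=1-\varepsilon<1$, so $g_0=1$ for all $\beta$ and all nearby $\delta$. The expressions \eqref{eq:deriv} for this population are then linear in the direction, with coefficients continuous in $\delta$. So $p^0$ and $n^0$ are $C^1$ near $\delta^*$. Put
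\[
J_0(k)=\nabla p^0(\delta^*)+\diag(k)\nabla n^0(\delta^*),\qquad \bar k_e=1+(A-1)\omega_e\in[1,A].
\]
Apply \eqref{eq:form} to this population, with the alternating vector $y$ and $k=\bar k$. We have $\varphi_0=1$ for all $\beta$, and $\psi_0=0$ for $\beta<t$. For $\beta>t$, \eqref{eq:alt} gives
\[
\psi_0=(A-1)\sum_{l=1}^N(\omega_{2l+1}-\omega_{2l})\ge N\eta .
\]
The last sum in \eqref{eq:form} has $2N$ terms. Each is at most $2Af(t)\varepsilon/\tau$, because $1-S_0(t)\le2\varepsilon$. By \eqref{eq:eps},
\begin{equation}\label{eq:neg}
y^\top J_0(\bar k)y<0 .
\end{equation}

\emph{Step 4: demands.} Give each long route the demand $Ww_P$. For the whole population, at $\delta^*$,
\[
J(k):=\nabla p+\diag(k)\nabla n=J_0(k)+W\Lambda .
\]
Using the flows at $\delta^*$, which are positive, define
\[
r_e=\frac{x_{h,e}}{x_{o,e}+x_{h,e}},\qquad k_e^W=\frac{A(x_{o,e}+x_{h,e})}{x_{o,e}+Ax_{h,e}} .
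\]
As $W\to\infty$, we have $x_{o,e}/D_e\to\omega_e$ and $x_{h,e}/D_e\to(1-\omega_e)/A$. Hence $k^W\to\bar k$. Also $r_e<\rho$ for large $W$, because $\omega_e>\omega_\rho$.

Write $J(k^W)$ in an orthonormal eigenbasis of $\Lambda$ that begins with $y/\|y\|$, and divide all rows but the first by $W$. The result converges to a triangular matrix. Its diagonal consists of $y^\top J_0(\bar k)y/\|y\|^2$ and the positive eigenvalues of $\Lambda$. By \eqref{eq:neg}, we can fix $W$ such that $\det J(k^W)<0$ and $r_e<\rho$ for all $e$.

\emph{Step 5: latencies.} For (a), take $\rho_e\in(r_e,\rho)$. Then $x_{h,e}/\rho_e<x_{o,e}/(1-\rho_e)$, so exactly one $T_e>0$ gives $\Phi_e(\delta^*)=\delta_e^*$. Let $a_{o,e},a_{h,e}$ be the derivatives of the two latencies at these flows, and define $\lambda_e,k_e$ by the formulas in \eqref{eq:slopes}. Since $\delta^*>0$, we have $\Psi=\Phi$ near $\delta^*$, and
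\[
I-\nabla\Psi(\delta^*)=\diag(\lambda)\big(\diag(\lambda)^{-1}+J(k)\big).
\]
Let $\rho_e\downarrow r_e$ for all $e$. Both arguments of $\ell$ tend to $x_{o,e}+x_{h,e}$. Hence $T_e\to\infty$, $\lambda_e\to\infty$, and $a_{h,e}/a_{o,e}\to x_{o,e}/x_{h,e}$. The last limit gives $k\to k^W$. So $\det(I-\nabla\Psi(\delta^*))<0$ once every $\rho_e$ is close to $r_e$.

The fixed point $\delta^*$ then has index $-1$, so it is not the only one. By Lemma \ref{lem:br}, there is a second equilibrium with different gaps, and hence with different flows.

For (b), keep these values of $a_{o,e},a_{h,e}$ and set $\rho_e=\rho$. The points $z_h=x_{h,e}/\rho$ and $z_o=x_{o,e}/(1-\rho)$ satisfy $z_h<z_o$. Choose a positive, strictly increasing $C^1$ function $\ell_e$ with
\[
\ell_e(z_o)-\ell_e(z_h)=\delta_e^*,\qquad \ell_e'(z_o)=(1-\rho)a_{o,e},\qquad\ell_e'(z_h)=\rho\,a_{h,e}.
\]
Then $\Psi(\delta^*)$ and $\nabla\Psi(\delta^*)$ are the same as in (a), and so is the conclusion.
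\end{proof}

Finally, we consider how the unique equilibrium responds to the design.

\begin{theorem}\label{thm:statics}
Assume \eqref{eq:load}, (A3) and (A4). On the set of designs with $\rho_e\le\rho^*$ for all linked $e$, the gap vector $\delta^*$ is continuous in the capacities and tolls. On the same set, each $\delta_e^*$ is nondecreasing in $\rho_e$.
\end{theorem}
\begin{proof}
The map $\Psi$ is jointly continuous in $\delta$ and the design, and is bounded uniformly over nearby designs. So along a convergent sequence of designs, the equilibrium gaps are bounded and every limit point solves \eqref{eq:fixed}. Uniqueness gives continuity.

Let $\Phi$ belong to a given design. Raise $\rho_e$ slightly, and let $\delta=\delta^*+y$ be the new equilibrium. For $j\ne e$ we have $y_j=\Phi_j(\delta)^+-\Phi_j(\delta^*)^+$, which gives the $j$th inequality of \eqref{eq:sign}. Raising $\rho_e$ can only increase the $e$th component of the map, so $y_e\ge\Phi_e(\delta)^+-\Phi_e(\delta^*)^+$. If $y_e<0$, this gives $\Phi_e(\delta)-\Phi_e(\delta^*)\le y_e$. Then \eqref{eq:sign} holds with $y\ne0$, contrary to Lemmas \ref{lem:index} and \ref{lem:capacity}. Thus, at every value of $\rho_e$, no sufficiently small increase lowers $\delta_e^*$. A continuous function with this property is nondecreasing.
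\end{proof}

\section{Application to the design of HOT on California I-880}
The case study in \cite{source} treats a four-lane stretch of I-880 as one segment. It uses BPR latencies, $A=2.5$, and uniform preferences with $\ugamma=\$8$. We keep these choices, but allow any division into segments and any demands between entrances and exits. Here $\mu=1/2$, $K=0.225$ and $\rho^*=2/7$.

With one HOT lane, $\rho=1/4<\rho^*$. By Theorem \ref{thm:main}, every toll vector determines one equilibrium, and hence one value of average travel time and of revenue. The same holds for $A=2$ and $A=3$, whose thresholds are $1/3$ and $1/4$.

With two HOT lanes, Theorem \ref{thm:sharp} rules out a guarantee over all corridors and latencies. It does not say that the actual I-880 demands produce several equilibria. In fact, Lemma \ref{lem:index} still gives uniqueness when the tolls on each route sum to at most $\$4.80$.

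To see this, note that $\pi_e\le0.6$ under this cap. Consider an equilibrium and a segment with $t=\theta_e<1$. Then
\[
x_{o,e}\le tD_e,\qquad x_{h,e}\ge\big(1-0.6(1-1/A)\big)(1-t)D_e=0.64\,(1-t)D_e .
\]
Since $\rho_e=1/2$ and $\delta_e>0$, we have $x_{h,e}<x_{o,e}$, and so $t>0.39$. Therefore
\[
M_e\ge0.4\,t^2-0.225\cdot0.6\cdot\frac{1-t^2}2=0.4675\,t^2-0.0675>0 .
\]

\section{Concluding remarks}
Under (A1)--(A4), the uniqueness and two-regime structure found in \cite{source} extend to every network with fixed routes whose HOT capacity shares are at most $\rho^*$. For $2\le A\le3+2\sqrt2$, no larger bound is possible. For larger $A$, our results place the exact threshold between $\rho^*$ and $\mu/(\mu+A(1-\mu))$, and we have not determined it. The corridors in Theorem \ref{thm:sharp} are long and have very uneven demands, so better bounds may hold for a given number of segments. Route choice and additional occupancy levels are also not covered by our analysis.

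\end{document}
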